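\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Asu}{Assumption}[section]
\newtheorem{Rem}{Remark}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\BigO}{\mathcal O}
\newcommand{\SOR}{\texttt{SOR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\def\*#1{\mathbf{#1}}

\title{Learning to Relax at the Optimal Rate:\\ Square-Root Regret for Tuning SOR from Iteration Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of Successive Over-Relaxation (SOR) depends strongly on a parameter $\omega$ whose best value is expensive to compute.
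Khodak, Chow, Balcan, and Talwalkar showed that $\omega$ can be learned over a sequence of $T$ linear systems from iteration counts alone, with regret $\BigO(T^{2/3})$ against the best fixed parameter as measured by a spectral upper bound on the cost.
This is the optimal rate for Lipschitz bandits, but is it optimal for SOR?
We show that it is not.
With the same assumptions, feedback, and comparator, a bandit algorithm on a randomly shifted grid has regret $\BigO(\sqrt T)$.
More precisely, if $K$ is the spectral bound on the iteration count, then on a fixed parameter interval the regret is $\BigO(\min\{KT^{2/3},K^{3/2}\sqrt T\})$.
On intervals near $\omega=1$ we prove a matching lower bound, in both regimes, using actual positive-definite and consistently-ordered systems.
For diagonally shifted systems we also reduce the regret against the instance-optimal policy from $\BigO(T^{3/4})$ to $\BigO(\sqrt{T\log T})$.
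\end{abstract}

\section{Introduction}

A numerical simulation can spend most of its time solving a long sequence of linear systems $(\*A_1,\*b_1),\dots,(\*A_T,\*b_T)$.
The iterative methods used for this have parameters, and finding the best ones for a given matrix can take longer than the solve.
Each solve does, however, return a measurement at no extra cost: the number of iterations it took.

\citet{khodak2024} proposed passing these measurements to an adversarial bandit algorithm.
They studied SOR, whose relaxation parameter $\omega$ is the subject of a classical theory \citep{young1971}, and used that theory to bound the iteration count $\SOR_t(\omega)$ by a surrogate $U_t(\omega)$.
Their main theorem states that Tsallis-INF, run on a grid of about $T^{1/3}$ parameters, uses at most $\min_\omega\sum_tU_t(\omega)+\BigO(T^{2/3})$ iterations in expectation.
To our knowledge this is still the best guarantee for the problem.

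The exponent $2/3$ balances the cost of exploring a fine grid against the error of a coarse one, and for general Lipschitz losses it cannot be improved \citep{kleinberg2004}.
Convex bandit methods do not directly help, since $U_t$ is not convex and is never observed.
So can SOR be tuned faster than a generic Lipschitz function can be optimized, and if so, how much faster?

\subsection{Core contributions}

Let $[1,\omega_{\max}]$ be the parameter interval, let $S=\log\frac1{2-\omega_{\max}}$ be its length on a logarithmic scale, and let $K$ bound $U_t-1$ on it.
Our first result (Theorem~\ref{thm:upper}) is a regret bound of
\begin{equation}\label{eq:rate}
K\big(6\sqrt{d_\ast}+4\big)\sqrt T,\qquad\text{where}\qquad d_\ast=\min\big\{KS,\ \sqrt[3]{S^2T}\big\}.
\end{equation}
As $d_\ast\le KS$, this is $\BigO(\sqrt T)$, with no factor of $\log T$ and no dependence on the dimension.
The reason is that an iteration count is an integer, so it is at most $\lfloor U_t\rfloor$.
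If the grid is shifted at random, this rounding pays for the entire discretization error once there are about $KS$ grid points, however large $T$ is.
The same idea gives $\BigO(\sqrt{T\log T})$ regret against the instance-optimal policy for diagonally shifted systems (Theorem~\ref{thm:context}), where the previous bound was $\BigO(T^{3/4})$.

Our second result (Theorem~\ref{thm:lower}) is that \eqref{eq:rate} is optimal.
If $\omega_{\max}-1$ is below an absolute constant and $d_\ast$ is above one, every learner has regret $\Omega(K\sqrt{d_\ast T})$ on some sequence of linear systems.
In this range the minimax regret is therefore of order $KS^{1/3}T^{2/3}$ up to $T=K^3S$, and of order $\sqrt{K^3ST}$ from then on.

\begin{Rem}
As in the theorem we improve, the learner pays its true iteration counts and the comparator pays $U_t$.
The improvement does not come from a fixed amount of slack in $U_t$: Lemma~\ref{lem:hard} gives instances on which $\min_\omega U_t(\omega)$ is arbitrarily close to $\min_\omega\SOR_t(\omega)$.
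\end{Rem}

\subsection{Technical and theoretical contributions}

Three parts of the analysis may be useful elsewhere in data-driven algorithm design.
\begin{enumerate}[leftmargin=*,noitemsep]
\item Any bounded integer-valued cost with a one-sided Lipschitz upper bound can be learned with $\BigO(\sqrt T)$ regret against that bound, even if the bound is never observed (Appendix~\ref{app:bandits}).
\item The SOR surrogate grows at a bounded relative rate in the variable $\log\frac1{2-\omega}$. This replaces a polynomial spectral factor in the grid size by a logarithmic one. It also lets the leading term of the regret scale with the cost of the comparator (Theorem~\ref{thm:budget}).
\item We construct consistently-ordered matrices whose SOR residuals follow prescribed profiles in $\omega$, while controlling the norms of the powers of the iteration matrix (Appendix~\ref{app:hard}). This turns a bandit lower bound into one about the solver.
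\end{enumerate}

\subsection{Related work and comparisons}

The problem, the surrogate, and the use of Tsallis-INF on a grid are all due to \citet{khodak2024}.
Adding uniform noise to remove the bias of rounding is classical dithering \citep{schuchman1964}, and $\sqrt T$-type regret against a locally averaged comparator is due to \citet{krishnamurthy2020}.
What our upper bound adds is that the surrogate dominates such an average, over a window whose width does not shrink with $T$.
Appendix~\ref{app:related} discusses these connections and later work on tuning solvers online.

\section{Learning the relaxation parameter with square-root regret}\label{sec:upper}

We first recall the setting, then explain why a random grid has no discretization error, and finally derive the learning guarantees.
Proofs are in Appendices~\ref{app:bandits} and~\ref{app:upper}.

\subsection{Setup}

We use the setting of \citet[Section~2]{khodak2024}.
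An instance consists of a vector $\*b\ne\*0$ and a symmetric positive-definite, consistently-ordered matrix $\*A=\*D+\*L+\*L^T$, where $\*D$ is diagonal and $\*L$ is strictly lower triangular.
When SOR starts from zero, its residual after $k$ iterations is $\*C_\omega^k\*b$, where $\*C_\omega=\*I-\*A(\*D/\omega+\*L)^{-1}$.
Its cost at tolerance $\varepsilon\in(0,1)$ is
\[
\SOR(\omega)=\min\{k:\|\*C_\omega^k\*b\|\le\varepsilon\|\*b\|\},
\]
where $\|\cdot\|$ denotes the Euclidean or spectral norm.
Let $\beta=\rho(\*I-\*D^{-1}\*A)$ and $\omega^\ast=2/(1+\sqrt{1-\beta^2})$.
By \citet{young1971}, we have $\beta<1$ and
\begin{equation}\label{eq:young}
\rho(\*C_\omega)=\begin{cases}\frac14\big(\omega\beta+\sqrt{\omega^2\beta^2-4(\omega-1)}\big)^2&0<\omega\le\omega^\ast,\\ \omega-1&\omega^\ast\le\omega<2,\end{cases}
\end{equation}
with the first branch decreasing in $\omega$.
Fix $\Omega=[1,\omega_{\max}]$ with $1<\omega_{\max}<2$.
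The following collects the hypotheses of \citet[Theorem~2.1]{khodak2024}.

\begin{Asu}\label{asu}
There is $\tau\in[0,1)$ such that, with $a(\omega)=\tau+(1-\tau)\rho(\*C_\omega)$,
\begin{enumerate}[leftmargin=*,noitemsep]
\item for all $\omega\in\Omega$ we have $\|\*C_\omega^k\|\le a(\omega)^k$ at $k=\min\{i\ge0:\|\*C_\omega^{i+1}\*b\|<\varepsilon\|\*b\|\}$, and
\item $\tau\ge e^{-2}$ or $\beta^2\ge4e^{-2}(1-e^{-2})$.
\end{enumerate}
\end{Asu}

Using the smallest such $\tau$, define
\[
U(\omega)=1+\frac{\log(1/\varepsilon)}{\log(1/a(\omega))}\qquad\text{and}\qquad\alpha=\tau+(1-\tau)\max\{\beta^2,\omega_{\max}-1\}.
\]
A subscript $t$ refers to the $t$th instance.
We write $K_t=\log(1/\varepsilon)/\log(1/\alpha_t)$ and assume that a bound $K\ge\max_tK_t$ is known.
Except in Section~\ref{sec:other}, the instances are fixed in advance.
The learner picks $\omega_t\in\Omega$, observes only $\SOR_t(\omega_t)$, and has regret
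\[
R_T=\E\sum_{t=1}^T\SOR_t(\omega_t)-\min_{\omega\in(0,\omega_{\max}]}\sum_{t=1}^TU_t(\omega).
\]
By \eqref{eq:young} the minimum is attained in $\Omega$, and it equals the minimum over $(0,2)$ if $\omega_{\max}\ge\max_t\omega_t^\ast$.
With $\alpha_{\max}=\max_t\alpha_t$ and $K=\max_tK_t$, the guarantee of \citet{khodak2024} reads
\begin{equation}\label{eq:old}
R_T\le3K\sqrt[3]{2T^2/\log(1/\alpha_{\max})}.
\end{equation}

\subsection{Removing the discretization error}

We parameterize $\Omega$ by $s=\log\frac1{2-\omega}\in[0,S]$.
Call a function $u$ on $[0,S]$ \emph{$L$-right-Lipschitz} if $u(s')\le u(s)+L(s'-s)$ whenever $s'\ge s$.
In this variable the slope of the surrogate is controlled by its value.

\begin{Lem}\label{lem:surrogate}
Under Assumption~\ref{asu} we have $\SOR_t\le U_t\le1+K_t$ on $\Omega$.
Moreover, for $u_t(s)=U_t(2-e^{-s})-1$ and any $B>0$, the function $\min\{u_t,B\}$ is $4B$-right-Lipschitz.
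In particular, $u_t$ is $4K_t$-right-Lipschitz.
\end{Lem}

Now draw $\xi$ uniformly from $[0,1)$ and form the grid
\begin{equation}\label{eq:grid}
g_i=\min\{S,(i+\xi)S/d\},\qquad i=0,\dots,d.
\end{equation}
For $s\in[0,S]$ let $i(s)=\lceil sd/S-\xi\rceil$, which indexes the first grid point at or above $s$.

\begin{Lem}\label{lem:dither}
Let $\ell:[0,S]\to\Z$ be bounded and measurable, and let $u\ge\ell$ be $L$-right-Lipschitz for some $L>0$.
Then for every $s\in[0,S]$,
\[
\E_\xi\,\ell(g_{i(s)})\le u(s)+\tfrac12\big(\lceil LS/d\rceil-1\big).
\]
\end{Lem}

The last term is zero as soon as $d\ge LS$.
In that case moving from $s$ to the grid raises $u$ by at most a uniform random variable $\xi'$ on $[0,1)$, and $\E\lfloor u(s)+\xi'\rfloor=u(s)$.

\subsection{Competing with the best fixed $\omega$}

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{horizon $T$, normalization $K$, interval length $S$, grid size $d$}
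draw $\xi$ uniformly from $[0,1)$ and form $g_0,\dots,g_d$ as in \eqref{eq:grid}\tcp*{shift the grid once}
$\*k\gets\*0_{d+1}$\;
\For{$t=1,\dots,T$}{
$\*p\gets\argmin_{\*p\in\triangle_{d+1}}\langle\*k,\*p\rangle-K\sqrt{2T}\sum_i\sqrt{\*p_{[i]}}$\tcp*{Tsallis-INF}
draw $i_t\sim\*p$ and run SOR with $\omega_t=2-\exp(-g_{i_t})$\;
$\*k_{[i_t]}\gets\*k_{[i_t]}+(\SOR_t(\omega_t)-1)/\*p_{[i_t]}$\;
}
\caption{Tuning SOR on a randomly shifted logarithmic grid.}\label{alg}
\end{algorithm}

Algorithm~\ref{alg} runs Tsallis-INF on this grid, and the two lemmas give our main upper bound.

\begin{Thm}\label{thm:upper}
If every instance satisfies Assumption~\ref{asu}, then Algorithm~\ref{alg} has regret
\[
R_T\le2K\sqrt{2(d+1)T}+\frac12\sum_{t=1}^T\big(\lceil4K_tS/d\rceil-1\big).
\]
In particular, $d=\lceil4KS\rceil$ yields
\begin{equation}\label{eq:new}
\E\sum_{t=1}^T\SOR_t(\omega_t)\le4K\sqrt{(2KS+1)T}+\min_{\omega\in(0,\omega_{\max}]}\sum_{t=1}^TU_t(\omega).
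\end{equation}
Using this $d$ if $T\ge K^3S$, and $d=\lceil\sqrt[3]{S^2T}\rceil$ otherwise, yields $R_T\le K(6\sqrt{d_\ast}+4)\sqrt T$.
\end{Thm}

The grid in \eqref{eq:new} does not grow with $T$, so neither does the size of each update.
There is also a gain at short horizons, where the factor $1/\log(1/\alpha_{\max})$ in \eqref{eq:old} is replaced by $S$.
We have $S\le\log\frac1{1-\alpha_{\max}}\le1/\log(1/\alpha_{\max})$, and the middle quantity is exponentially smaller than the last as $\alpha_{\max}\to1$.

The constant $K$ reflects the worst parameter in $\Omega$, which can be far slower than a good one.
For example, suppose $1-\beta_t\asymp h^2$, as for a Laplacian with mesh width $h$, that $\tau_t$ is bounded away from one, and that $\omega_{\max}=\max_t\omega_t^\ast$.
Then $K\asymp h^{-2}\log\frac1\varepsilon$, whereas $U_t(\omega_{\max})\asymp h^{-1}\log\frac1\varepsilon$.
By retiring slow grid points we can make the leading term depend only on the smaller scale.

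\begin{Thm}\label{thm:budget}
Suppose every instance satisfies Assumption~\ref{asu}.
For each integer $B\ge1$ there is a variant of Algorithm~\ref{alg}, which does not need to know $K$, such that every $\omega\in\Omega$ with $\max_tU_t(\omega)\le B$ satisfies
\[
\E\sum_{t=1}^T\SOR_t(\omega_t)\le4B\sqrt{(2BS+1)T}+\lceil4BS\rceil K+\sum_{t=1}^TU_t(\omega).
\]
\end{Thm}

\subsection{Diagonally shifted systems}

Suppose now that $\*A_t=\*A+c_t\*I$, where the offset $c_t\in[c_{\min},c_{\min}+C]$ is revealed before $\omega_t$ is chosen and all matrices in this range are positive-definite and consistently ordered.
Write $\beta(c)$ and $\omega^\ast(c)$ for the quantities associated with $\*A+c\*I$.
The policy $\omega^\ast(c)$ minimizes every $U_t$, and \citet[Theorem~2.2]{khodak2024} compete with it at rate $T^{3/4}$.
We use the fact that it is monotone.
Once rounded to the grid it is a staircase with at most $d$ steps, and such staircases form a small class.

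\begin{Thm}\label{thm:context}
Suppose every instance satisfies Assumption~\ref{asu}, $C>0$, and $\omega_{\max}\ge\omega^\ast(c_{\min})$.
Let $M=\Big\lceil\frac{4KCT}{(1-\beta(c_{\min})^2)(\lambda_{\min}(\*D)+c_{\min})}\Big\rceil$.
There is an algorithm using $\BigO(M(KS+1))$ arithmetic operations per instance for which
\[
\E\sum_{t=1}^T\SOR_t(\omega_t)\le K(4KS+2)\sqrt{2T\log(M+1)}+1+\sum_{t=1}^TU_t(\omega^\ast(c_t)).
\]
\end{Thm}

The range of the offsets and the Lipschitz constant of the policy now appear only inside a logarithm.

\subsection{Adaptive sequences and other solvers}\label{sec:other}

In a simulation, later systems can depend on earlier approximate solutions, and hence on $\xi$.
Redrawing the shift in every round handles this at the price of a logarithm.

\begin{Thm}\label{thm:adaptive}
Suppose the $t$th instance may depend on $\omega_1,\dots,\omega_{t-1}$, and always satisfies Assumption~\ref{asu} with $K_t\le K$.
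There is an algorithm such that, for all $\omega\in(0,\omega_{\max}]$,
\[
\E\sum_{t=1}^T\SOR_t(\omega_t)\le2K\sqrt{(2KS+1)T\log(4KST+2)}+1+\E\sum_{t=1}^TU_t(\omega).
\]
\end{Thm}

Lemma~\ref{lem:dither} is not specific to SOR, and by reflection it covers surrogates that are one-sided Lipschitz in either direction.
\citet[Theorem~2.3]{khodak2024} derive their $\BigO(T^{2/3})$ bound for preconditioned conjugate gradient from a lemma stating that its surrogate is bounded and has this property.
Given that lemma, Theorem~\ref{thm:general} improves this bound to $\BigO(\sqrt T)$ as well.

\section{A matching lower bound}\label{sec:lower}

Since $U_t$ overestimates the cost, $R_T$ can be negative, and it is not clear in advance that it has to grow at all.
Lower bounds for abstract bandit problems do not settle this, as their losses need not be iteration counts.
We need linear systems on which the surrogate is tight at its minimizer, although the counts reveal little about where that minimizer is.

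\subsection{Linear systems with prescribed costs}

We use two kinds of instance.
A \emph{flat} instance has the same cost at every $\omega$, and a \emph{notched} one has constant cost outside a small window.

\begin{Lem}\label{lem:hard}
There are absolute constants $\zeta_0\in(0,\frac1{200}]$ and $W,K_0\ge1$ with the following property.
Let $\omega_{\max}\le1+\zeta_0$, $K=\log_2\frac1\varepsilon\ge K_0$, $m=\lfloor K/12\rfloor$, and $\omega_\circ\in(1,\omega_{\max}]$.
For each integer $k\in[6m,8m]$ the instances below exist, have dimension $\BigO(m^3)$, and satisfy Assumption~\ref{asu} with $\alpha\le\frac12$ and $\omega^\ast=\omega_\circ$.
\begin{enumerate}[leftmargin=*]
\item For each $\eta\in(0,\frac12]$, a flat instance with $\SOR\equiv k+1$ on $\Omega$ and $U(\omega_\circ)\le k+1+\eta$.
\item For each integer $H\in[1,m]$, a random notched instance with $U(\omega_\circ)\le k+\frac32$ and $\SOR(\omega)=k+1+H-f(\omega)$ on $\Omega$. Here $f(\omega)\in\{0,\dots,H\}$, and $f(\omega)=0$ if $|\log(\omega/\omega_\circ)|\ge WH/m$. Moreover, for each $\omega$ there is a distribution $\pi_\omega$ on $\{0,\dots,H\}$, not depending on $k$, such that $|\Pr(f(\omega)=l)-\pi_\omega(l)|\le1/m$ for all $l$.
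\end{enumerate}
\end{Lem}

The proof (Appendix~\ref{app:hard}) views SOR as moving residual along the edges of a weighted graph.
We join one input vertex to several output vertices by paths of different lengths, so that the residual at each output is a polynomial in $\omega$ whose coefficients we control.
Consistent ordering forces a differential recurrence between these polynomials at consecutive iterations.
Rapidly oscillating solutions of the recurrence shrink by a large factor in each step, which lets us choose the iteration at which the residual crosses $\varepsilon$.
A fixed-point argument then makes the surrogate tight.
It matters that $\eta$ can be arbitrarily small at a fixed $\varepsilon$, because any fixed slack would eventually outweigh $\sqrt T$ regret.

\subsection{Hiding the best parameter}

We mix flat instances with occasional notched ones, placing the notch in one of about $d_\ast$ windows.
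The level $k$ is drawn from a smooth distribution of width $\Theta(K)$, so the learner sees the notch through noise of that size.

\begin{Thm}\label{thm:lower}
There are absolute constants $c,\zeta_0,d_0>0$ such that the following holds whenever $\omega_{\max}\le1+\zeta_0$, $K=\log_2\frac1\varepsilon$, and $d_\ast\ge d_0$.
For every randomized learner that chooses $\omega_t\in\Omega$ using past iteration counts, there is a fixed sequence of $T$ instances of a common dimension $\BigO(K^3)$, each satisfying Assumption~\ref{asu} with $K_t\le K$, on which
\[
R_T\ge cK\sqrt{d_\ast T}=c\min\big\{KS^{1/3}T^{2/3},\sqrt{K^3ST}\big\}.
\]
\end{Thm}

The proof is in Appendix~\ref{app:lower}.
With Theorem~\ref{thm:upper}, it determines the minimax regret in this range up to an absolute constant, jointly in $T$, $K$, and $S$.
The bound survives the requirement $\omega_{\max}=\max_t\omega^\ast_t$, since replacing the last instance by a flat one with $\omega_\circ=\omega_{\max}$ changes $R_T$ by at most $2K$.

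\section{Conclusion and limitations}

The SOR parameter can be learned from iteration counts with $\BigO(\sqrt T)$ regret, essentially by changing the grid, and the resulting bound cannot be improved in general.
Our comparator is still the surrogate $U_t$ under Assumption~\ref{asu}.
We make no claim about regret against the true cost of the best parameter, which \citet[Section~3]{khodak2024} study for random right-hand sides.

The lower bound needs $\omega_{\max}$ to be close to one, applies to learners that stay in $\Omega$, and uses very badly scaled matrices.
Its constants are far from practical.
It leaves open the best dependence on the spectral quantities as $\alpha_{\max}\to1$, and whether well-conditioned families are easier.
We also do not know whether the logarithms in Theorems~\ref{thm:context} and~\ref{thm:adaptive} are needed.

\appendix

\section{Related work and comparisons}\label{app:related}

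Work following \citet{khodak2024} has mainly extended online tuning to more solvers.
\citet{khodak2025} apply Tsallis-INF to a finite set of preconditioners.
They quote its $\BigO(\sqrt{dT})$ regret against the best of those $d$ configurations, which leaves aside the error of discretizing a continuous parameter.
\citet{he2026} tune algebraic multigrid, and \citet{carson2026} tune floating-point precisions.
We know of no earlier improvement of \eqref{eq:old}, and of no earlier regret lower bound realized by SOR instances.

For real-valued Lipschitz losses the rate $T^{2/3}$ is optimal \citep{kleinberg2004}.
One-sided Lipschitz losses are studied by \citet{dutting2023} and by \citet[Appendix~B]{khodak2024}.
Theorem~\ref{thm:general} is consistent with the Lipschitz lower bound, in which the losses are their own upper bounds and so are not integer-valued.
\citet{krishnamurthy2020} and \citet{zhu2022} avoid discretization by competing with smoothed actions.
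Converting their guarantees to a Lipschitz comparator normally costs a bias proportional to the bandwidth, which brings back $T^{2/3}$.
Lemma~\ref{lem:dither} shows that for integer costs this bias vanishes at a fixed bandwidth.
The algorithm behind Theorem~\ref{thm:adaptive} is essentially Exp4 over smoothed policies, as in \citet{krishnamurthy2020}.

The testing argument in Appendix~\ref{app:lower} follows \citet{auer2002} and \citet{kleinberg2004}.
The construction in Appendix~\ref{app:hard} is in the spirit of \citet{greenbaum1996}, who prescribe convergence curves for GMRES.
The method is different, since we must control the residual at a continuum of parameter values using one consistently-ordered matrix.

\section{Bandits with integer-valued losses}\label{app:bandits}

We use two standard guarantees for $N$ arms with losses in $[0,K]$.
Both allow the losses to depend on earlier rounds, and both bound the learner's expected loss minus that of any fixed comparator.
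\begin{itemize}[leftmargin=*,noitemsep]
\item Tsallis-INF, tuned as in Algorithm~\ref{alg}, has regret at most $2K\sqrt{2NT}$ against each arm (\citealp{audibert2014}; \citealp[Corollary~3.2]{abernethy2015}).
\item Exp4 with a finite set $\Pi$ of experts, each recommending an arm in each round, has regret at most $K\sqrt{2NT\log|\Pi|}$ against each expert (\citealp{auer2002}; \citealp[Theorem~4.2]{bubeck2012}).
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:dither}]
We have $i(s)\in\{0,\dots,d\}$.
The variable $\xi'=i(s)+\xi-sd/S$ is uniform on $[0,1)$, and $s\le g_{i(s)}\le s+\xi'S/d$.
Let $N=\lceil LS/d\rceil$.
Since $\ell$ is integer-valued,
\[
\ell(g_{i(s)})\le\lfloor u(g_{i(s)})\rfloor\le\lfloor u(s)+N\xi'\rfloor.
\]
As $N$ is a positive integer, the fractional part of $u(s)+N\xi'$ is uniform on $[0,1)$.
The right-hand side therefore has mean $u(s)+\frac N2-\frac12$.
\end{proof}

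\begin{Thm}\label{thm:general}
Let $\ell_t:[0,S]\to\Z\cap[0,K]$ be a fixed sequence of measurable losses, and let $u_t\ge\ell_t$ be $L_t$-right-Lipschitz with $L_t>0$.
For every $s\in[0,S]$, Tsallis-INF on the grid \eqref{eq:grid} satisfies
\[
\E\sum_{t=1}^T\ell_t(g_{i_t})\le2K\sqrt{2(d+1)T}+\frac12\sum_{t=1}^T\big(\lceil L_tS/d\rceil-1\big)+\sum_{t=1}^Tu_t(s).
\]
\end{Thm}
\begin{proof}
Condition on $\xi$ and apply the Tsallis-INF guarantee against the arm $i(s)$.
Then average over $\xi$ and apply Lemma~\ref{lem:dither} to each $\ell_t$.
\end{proof}

\section{Upper bound proofs}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:surrogate}}

The first claim is part of \citet[Lemma~2.1]{khodak2024}; we repeat the argument.
The index $k$ in Assumption~\ref{asu} satisfies $\varepsilon\le\|\*C_\omega^k\*b\|/\|\*b\|\le a(\omega)^k$, so $\SOR(\omega)\le k+1\le U(\omega)$.
By \eqref{eq:young} we have $a(\omega)\le\alpha$ on $\Omega$, which bounds $U$.

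The function $u$ is continuous, and it is decreasing where $\omega\le\omega^\ast$.
It thus suffices to show $u'\le4u$ where $\omega>\omega^\ast$.
There $a=1-(1-\tau)e^{-s}\ge\max\{\tau,\omega^\ast-1\}$, and we claim that this is at least $e^{-2}$.
Indeed, $\beta^2=4(\omega^\ast-1)/(\omega^\ast)^2$ is increasing in $\omega^\ast\in[1,2)$, and its value at $\omega^\ast=1+e^{-2}$ is less than $4e^{-2}(1-e^{-2})$, so the claim follows from the second part of Assumption~\ref{asu}.
Hence $v=\log(1/a)\in(0,2]$.
Since $da/ds=1-a$,
\[
\frac{u'}u=\frac{1-a}{a\log(1/a)}=\frac{e^v-1}v\le\frac{e^2-1}2<4.\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:upper}}

Apply Theorem~\ref{thm:general} to $\ell_t(s)=\SOR_t(2-e^{-s})-1$, with $L_t=4K_t$ from Lemma~\ref{lem:surrogate}.
If $d=\lceil4KS\rceil$ then the sum vanishes and $d+1\le4KS+2$, giving \eqref{eq:new}.
When $T\ge K^3S$ we have $d_\ast=KS$, so this regret is at most $K(4\sqrt{2d_\ast}+4)\sqrt T$.
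Otherwise $d_\ast=\sqrt[3]{S^2T}$ and $d=\lceil d_\ast\rceil$.
The discretization term is then at most $2KST/d_\ast=2K\sqrt{d_\ast T}$, and the first term is at most $K(2\sqrt{2d_\ast}+4)\sqrt T$.\qed

\subsection{Proof of Theorem~\ref{thm:budget}}

Use $d=\lceil4BS\rceil$ and normalization $B$.
Retire an arm the first time a solve with it takes more than $B$ iterations.
If Tsallis-INF draws an arm that is not retired, use it and report the loss $\min\{\SOR_t-1,B\}$.
If it draws a retired arm, report the loss $B$ and solve with any arm that is not retired, or with any arm if none remains.

Let $s$ correspond to the comparator, so that $u_t(s)\le B-1$ for all $t$.
As $g_{i(s)}-s<S/d$, Lemma~\ref{lem:surrogate} gives $\min\{u_t(g_{i(s)}),B\}<u_t(s)+1\le B$.
Hence the arm $i(s)$ is never retired, and its reported loss is always $\min\{\SOR_t-1,B\}$.
By the Tsallis-INF guarantee and Lemma~\ref{lem:dither} with $L=4B$, the expected total reported loss is at most $2B\sqrt{2(d+1)T}+\sum_tu_t(s)$.
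Finally, $\SOR_t(\omega_t)-1$ can exceed the reported loss only in a round in which an arm is retired.
There are at most $d$ such rounds, and the excess in each is at most $K$.\qed

\subsection{Proof of Theorem~\ref{thm:context}}

Let $\lambda=\lambda_{\min}(\*D)+c_{\min}>0$.
The formula
\[
\beta(c)=\max_{\*v\ne\*0}\frac{|\*v^T(\*A-\*D)\*v|}{\*v^T(\*D+c\*I)\*v}
\]
shows that $\beta(c')\le\beta(c)\le(1+\frac{c'-c}\lambda)\beta(c')$ whenever $c\le c'$.
In the variable $s$ the optimal policy is $s^\ast=\log\frac{1+(1-\beta^2)^{-1/2}}2$, and $0\le\beta\,ds^\ast/d\beta\le1/(1-\beta^2)$.
So $s^\ast(c)$ is nonincreasing and Lipschitz with constant $1/(\lambda(1-\beta(c_{\min})^2))$.

Split the range of offsets into $M$ equal bins, and let $\underline c_t$ be the left endpoint of the bin containing $c_t$.
Then $0\le s^\ast(\underline c_t)-s^\ast(c_t)\le\frac1{4KT}$, so $u_t(s^\ast(\underline c_t))\le u_t(s^\ast(c_t))+\frac1T$.
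Draw the grid with $d=\lceil4KS\rceil$ and run Exp4 over all nonincreasing maps from bins to $\{0,\dots,d\}$.
There are at most $(M+1)^d$ of them, and for each $\xi$ one of them plays $i(s^\ast(\underline c_t))$ in every round.
The regret against it is at most $K(d+1)\sqrt{2T\log(M+1)}$.
By Lemma~\ref{lem:dither}, its loss in round $t$, averaged over $\xi$, is at most $u_t(s^\ast(\underline c_t))$.
This proves the bound.

The Exp4 weight of a map is a product of one factor per bin.
The marginal distribution at the current bin is thus computed by a forward and a backward pass with prefix sums, in $\BigO(Md)$ operations, as is standard for weights on paths \citep{takimoto2003}.\qed

\subsection{Proof of Theorem~\ref{thm:adaptive}}

Let $d=\lceil4KS\rceil$ and $M=\lceil4KST\rceil$.
Draw a fresh shift in each round and run Exp4 with experts $j=0,\dots,M$, where expert $j$ recommends the arm $i(jS/M)$ of the current grid.
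The $t$th instance is independent of the $t$th shift.
So by Lemma~\ref{lem:dither}, applied conditionally on that instance, expert $j$ has expected loss at most $\E u_t(jS/M)$ in round $t$.
Rounding any $s$ up to a multiple of $S/M$ raises $u_t$ by at most $1/T$.
The Exp4 guarantee with $d+1\le4KS+2$ arms and $M+1\le4KST+2$ experts gives the result for $\omega\in\Omega$, and $U_t$ is decreasing on $(0,1]$.\qed

\section{Constructing the hard instances}\label{app:hard}

Here we prove Lemma~\ref{lem:hard}.
Write $\zeta=\omega-1$ and $x=\log(\omega/\omega_\circ)$.
We choose absolute constants $\theta$, $\kappa$, and $\zeta_0$ in that order, each sufficiently small given the previous ones, and then take $m$ sufficiently large.
The symbol $\Lambda$ denotes a constant that depends only on $\theta$ and may increase finitely many times.

Call a quantity \emph{negligible} if its norm is at most $\Lambda^m\zeta_0^{m/2}$.
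This property is preserved under multiplication by $\Lambda^m$, and hence by $1/\varepsilon$ and by fixed powers of $m$ and $1/\zeta_0$.
We take $\zeta_0$ small enough that every negligible quantity below is at most $10^{-m}$.

\subsection{SOR on a weighted graph}

A \emph{network} is a directed acyclic graph with real edge weights and an integer level at each vertex, in which every edge goes either \emph{up} one level or \emph{down} one level.
Number the vertices by increasing level, and let $\*G_{[v,u]}$ be the weight of the edge $u\to v$.
Then $\*G=\*G_L+\*G_U$, where the strictly lower triangular part $\*G_L$ holds the up edges and the strictly upper triangular part $\*G_U$ holds the down edges.
Define
\begin{equation}\label{eq:N}
\*N_\omega=(\omega\*G_U-\zeta\*I)(\*I-\omega\*G_L)^{-1}.
\end{equation}

\begin{Lem}\label{lem:paths}
The entry $(v,u)$ of $\*N_\omega^j$ is a sum over directed paths from $u$ to $v$.
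A path with $l$ edges, $p$ of them down, and product of weights $\gamma$ contributes zero if $p>j$, and otherwise contributes
\[
\gamma\,\omega^l(-\zeta)^{j-p}\binom{j-p+l-\iota}l,
\]
where $\iota=1$ if the path ends with an up edge and $\iota=0$ if not.
Furthermore, for all small $\delta>0$ there is a symmetric positive-definite, consistently-ordered matrix $\*A_\delta$ such that, as $\delta\to0$, its $\beta$ tends to zero and its $\*C_\omega$ tends to $\*N_\omega$.
The convergence is uniform over bounded sets of weights and of complex $\omega$.
\end{Lem}
\begin{proof}
As formal power series in $z$,
\[
\sum_jz^j\*N_\omega^j=(\*I-\omega\*G_L)\big((1+\zeta z)\*I-\omega(\*G_L+z\*G_U)\big)^{-1}=(\*I-\omega\*G_L)\sum_l\frac{\omega^l(\*G_L+z\*G_U)^l}{(1+\zeta z)^{l+1}}.
\]
A path therefore contributes $\gamma\omega^lz^p(-\zeta z)^\iota(1+\zeta z)^{-l-1}$, and the first claim follows by extracting the coefficient of $z^j$.

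For the second, let $\mathrm{rk}$ be a topological numbering of the graph, and set $\*D=\mathrm{diag}(\delta^{-\mathrm{rk}(v)})$ and $\*A_\delta=\*D-\*G\*D-\*D\*G^T$.
This matrix is symmetric.
It is block tridiagonal with respect to the levels and its diagonal blocks are diagonal, so it is consistently ordered.
We have $\*G_\delta:=\*I-\*A_\delta\*D^{-1}=\*G+\*D\*G^T\*D^{-1}\to\*G$, and $\*G$ is nilpotent, so $\beta=\rho(\*G_\delta)\to0$.
Since $\*D^{-1/2}\*A_\delta\*D^{-1/2}$ is similar to $\*I-\*G_\delta$, it follows that $\*A_\delta$ is positive-definite for small $\delta$.
Finally, substituting $\*A_\delta=(\*I-\*G_\delta)\*D$ into the definition of $\*C_\omega$ gives \eqref{eq:N} with $\*G_\delta$ in place of $\*G$.
\end{proof}

\subsection{Rapidly decaying solutions of the residual recurrence}

Put $n_r=100m+2r$.
The residuals at our output vertices will obey the recurrence
\begin{equation}\label{eq:rec}
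\omega Y_r'-n_rY_r=\omega\zeta Y_{r-1}'-n_{r-1}Y_{r-1},
\end{equation}
where primes denote derivatives in $\omega$.
We first find approximate solutions with prescribed modulus at $r=0$.
An \emph{envelope} is an entire function $\psi$ for which $[\psi](x):=\sup_{l\ge0}m^{-l}|\psi^{(l)}(x)|$ is at most $4$ at every real $x$.

\begin{Lem}\label{lem:waves}
For each envelope $\psi$ there are functions $V_r^\psi(\omega)$, $-m\le r\le2m+1$, that are linear in $\psi$, do not depend on $k$, are analytic and bounded by $\Lambda^m$ on $|\zeta|\le\theta$, and satisfy \eqref{eq:rec} up to a term that vanishes to order $4m+1$ at $\zeta=0$.
For $\omega\in[1,1+\zeta_0]$ and $r\ge0$ they satisfy
\begin{equation}\label{eq:decay}
|V_0^\psi|=|\psi(x)|,\qquad|V_r^\psi|\le(10\theta)^r[\psi](x),\qquad|V_{-r}^\psi|\le\theta^{-r}[\psi](x).
\end{equation}
If $\psi$ is constant and $r\ge0$, then on this interval $|V_r^\psi|^2$ agrees with a polynomial that is bounded by $|\psi|^2(10\theta)^{2r}$ on $|\zeta|\le\theta$.
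\end{Lem}
\begin{proof}
Consider the Banach space of complex series $P=\sum_{q=0}^{4m}\sum_{l\ge0}p_{ql}\zeta^qX^l$ with norm $\sum_{q,l}|p_{ql}|\theta^q$.
Let $\mathcal Z$ multiply by $\zeta$ and drop the terms in $\zeta^{4m+1}$, so that $\|\mathcal Z\|\le\theta$.
Let $\nu=20m/\theta$ and $\mathcal D=\mathrm i\nu+mX+(1+\zeta)\partial_\zeta$.
Then $\|\mathcal D-\mathrm i\nu\|\le5m+4m/\theta\le5m/\theta$, and so $\|\mathcal Z\mathcal D\|\le25m$.
For $n\in[98m,106m]$ and $\theta\le1/106$, the triangle inequality and Neumann series give
\[
\|\mathcal D-n\|\le\frac{26m}\theta,\quad\|(\mathcal D-n)^{-1}\|\le\frac\theta{14m},\quad\|\mathcal Z\mathcal D-n\|\le131m,\quad\|(\mathcal Z\mathcal D-n)^{-1}\|\le\frac1{73m}.
\]
Every $n_r$ lies in this range.
Starting from $P_0=1$, we can thus solve $(\mathcal D-n_r)P_r=(\mathcal Z\mathcal D-n_{r-1})P_{r-1}$ in both directions, with $\|P_r\|\le(10\theta)^r$ and $\|P_{-r}\|\le\theta^{-r}$ for $r\ge0$.

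To a series $P$ associate the function $\omega^{\mathrm i\nu}\sum_{q,l}p_{ql}\zeta^qm^{-l}\psi^{(l)}(x)$, and let $V_r^\psi$ be the function associated with $P_r$.
Taylor's formula gives $|\psi^{(l)}(x)|\le4m^le^m$ for complex $|x|\le1$, so these functions are analytic and bounded by $\Lambda^m$ on $|\zeta|\le\theta$.
Under this association $\mathcal D$ becomes $\omega\partial_\omega$, which gives \eqref{eq:rec} up to the dropped terms.
The bounds \eqref{eq:decay} follow because $|\omega^{\mathrm i\nu}|=1$ for $\omega>0$.
For constant $\psi$ we have $V_r^\psi=\psi\,\omega^{\mathrm i\nu}P_r(\zeta,0)$, which gives the last claim.
\end{proof}

We now realize these functions by paths.
Fix a target iteration $j_0\in[k-m,k+m]$.
Take a root at level zero and an output at level $\lambda=n_0-1-2j_0>0$.
For each integer $p\in[j_0-2m,k+m+1]$, join them by a separate path of $p+\lambda$ up edges followed by $p$ down edges, with product of weights $\varepsilon\gamma_p$.
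Let $w=\zeta/\omega^2$.
By Lemma~\ref{lem:paths}, for $-m\le r\le k+m+1-j_0$ the root-to-output entry of $\*N_\omega^{j_0+r}$ is $\varepsilon Y_r/\omega$, where
\begin{equation}\label{eq:Y}
Y_r=\omega^{n_r}\sum_{q=0}^{2m+r}\gamma_{j_0+r-q}\binom{n_r-1-q}q(-w)^q.
\end{equation}

\begin{Lem}\label{lem:realize}
For each envelope $\psi$ there are complex numbers $\gamma_p$, linear in $\psi$ and bounded by $\Lambda^m$, for which $Y_r-V_r^\psi$ is negligible on $|\zeta|\le2\zeta_0$ for all $r$ in the above range.
\end{Lem}
\begin{proof}
First we check that \eqref{eq:Y} satisfies \eqref{eq:rec} exactly.
Fix $p$, and let $q=j_0+r-p$ and $l=2p+\lambda$, so that $n_r=l+1+2q$.
The coefficient of $\gamma_p$ in $Y_r$ is $y_q=\omega^{l+1}(-\zeta)^q\binom{l+q}q$, where $y_q=0$ for $q<0$.
Differentiating gives
\[
\omega y_q'-n_ry_q=\frac{q(1-\zeta)}\zeta y_q,\qquad\omega\zeta y_{q-1}'-n_{r-1}y_{q-1}=-(l+q)(1-\zeta)y_{q-1}.
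\]
These are equal because $qy_q=-\zeta(l+q)y_{q-1}$.

For small $\theta$, the variable $\zeta$ is an analytic function of $w$ on $|w|\le\theta/2$, with $|\zeta|\le\theta$ there.
Choose the $\gamma_p$ with $p\le j_0$ so that $\omega^{-n_0}Y_0$ is the Taylor polynomial in $w$ of degree $2m$ of $\omega^{-n_0}V_0^\psi$.
This is possible because the binomial coefficients in \eqref{eq:Y} are positive integers.
For $r\ge1$ let $\gamma_{j_0+r}$ be the value of $V_r^\psi$ at $\omega=1$.
Cauchy's estimate gives $|\gamma_p|\le\Lambda^m$.

We claim that $E_r=Y_r-V_r^\psi$ vanishes to order at least $2m+r+1$ at $\zeta=0$.
This holds for $r=0$.
If $r\ge1$ and it holds for $r-1$, then $\omega E_r'-n_rE_r$ vanishes to order $2m+r$, since $2m+r\le4m+1$.
As $E_r$ vanishes at $\zeta=0$, the claim follows for $r$.
If $r\le0$ and it holds for $r$, then $(\omega\zeta\partial_\omega-n_{r-1})E_{r-1}$ vanishes to order $2m+r$.
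This operator multiplies a leading term $\zeta^q$ by $q-n_{r-1}$, which is nonzero for $q\le2m$, so the claim follows for $r-1$.

Hence $\omega^{-n_r}Y_r$, a polynomial in $w$ of degree at most $2m+r$, is the Taylor polynomial of that degree of $\omega^{-n_r}V_r^\psi$.
We have $2m+r\ge m$, and $|w|\le3\zeta_0$ on $|\zeta|\le2\zeta_0$.
Cauchy's estimate therefore gives $|E_r|\le\Lambda^m(6\zeta_0/\theta)^m$, which is negligible.
\end{proof}

\subsection{Assembling the matrix}

Let $\psi_{-m},\dots,\psi_m$ be envelopes with $\psi_i\equiv2$ for $i<0$.
The envelope $\psi_i$ will act at iteration $k+i$.
Define the profiles
\[
F_r(\omega)=\omega^{-2}\sum_{i=-m}^m\big|V_{r-i}^{\psi_i}(\omega)\big|^2,\qquad0\le r\le m+1,
\]
and note that they do not depend on $k$.

\begin{Lem}\label{lem:program}
There are a symmetric positive-definite, consistently-ordered matrix of dimension $\BigO(m^3)$ with $\omega^\ast=\omega_\circ$, and a coordinate vector $\*e$, such that the following hold for $\omega\in[1,1+\zeta_0]$, $0\le r\le m+1$, and every fixed unit vector $\*b$ with $\*b-\*e$ negligible.
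\begin{enumerate}[leftmargin=*,noitemsep]
\item $\*C_\omega^{k+r}/\varepsilon-\*v_r(\omega)\*e^T$ is negligible for a vector $\*v_r(\omega)$ with $\|\*v_r\|^2=F_r$.
\item $\|\*C_\omega^{k+r}\*b\|^2/\varepsilon^2-F_r$ and its first two derivatives in $x$ are negligible.
\item $\|\*C_\omega^j\*b\|>\varepsilon$ for all $j<k$.
\end{enumerate}
If the envelopes vary continuously over a compact parameter set, in the norm $\sup_x[\,\cdot\,](x)$, the matrix can be chosen to vary continuously too.
\end{Lem}
\begin{proof}
Let $\*e$ be the coordinate vector of a common root.
For each $i$, apply Lemma~\ref{lem:realize} with $j_0=k+i$ and $\psi=\psi_i$.
Attach two outputs for this $i$, one using the real parts of the $\gamma_p$ and one using the imaginary parts.
Also attach to the root a \emph{tail} of $k-m$ down edges of weight one.
There are $\BigO(m^2)$ paths of length $\BigO(m)$, hence $\BigO(m^3)$ vertices.

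It remains to spread the weight $\varepsilon\gamma$ of a root-to-output path, with $p$ down edges, over its edges.
Let $\Gamma=\zeta_0^{-m/2}$.
Give weight $\Gamma$ to the first and last edges, weight $\varepsilon\gamma/\Gamma^2$ to the $\lceil p/2\rceil$th down edge, which we call \emph{marked}, and weight one to the rest.
For $k-m\le j\le k+m+1$ and $|\zeta|\le2\zeta_0$, every proper subpath then contributes a negligible amount to $\*N_\omega^j$.
Indeed, in Lemma~\ref{lem:paths} the factor $\omega^l$ and the binomial coefficient are at most $\Lambda^m$, and there are two cases.
\begin{itemize}[leftmargin=*,noitemsep]
\item A proper subpath containing the marked edge has weight at most $\Lambda^m/\Gamma$.
\item A subpath avoiding it has weight at most $\Gamma$ and at most $(k+m+1)/2$ down edges. Its power of $\zeta$ is then at least $(k-3m-1)/2\ge m$.
\end{itemize}
For $j\ge k$, subpaths of the tail also carry a power of $\zeta$ of at least $m$ and are negligible.

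Let $\beta_\circ=2\sqrt{\omega_\circ-1}/\omega_\circ\in(0,2\sqrt{\zeta_0}]$.
Take $\*A_\delta$ from Lemma~\ref{lem:paths}, with $\delta$ so small that its $\beta$ is below $\beta_\circ$ and $\*C_\omega^j-\*N_\omega^j$ is negligible for $j\le k+m+1$ and $|\zeta|\le2\zeta_0$.
One $\delta$ works for a whole compact family, which gives the continuity claim.
Our matrix is the direct sum of $\*A_\delta$ and $\left(\begin{smallmatrix}1&-\beta_\circ\\-\beta_\circ&1\end{smallmatrix}\right)$, so it has $\beta=\beta_\circ$ and $\omega^\ast=\omega_\circ$.
By the formula \eqref{eq:N} applied to the small block, $\*C_\omega$ has norm at most $3\sqrt{\zeta_0}$ on it, so its powers $j\ge k$ are negligible there.

Only the root-to-output entries remain, so the first claim follows from Lemma~\ref{lem:realize}.
The nonzero entries of $\*v_r$ are the real and imaginary parts of $V_{r-i}^{\psi_i}/\omega$.
They extend analytically to $|\zeta|\le2\zeta_0$, where they are bounded by $\Lambda^m$ and the approximation still holds.
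Thus the analytic function $(\*C_\omega^{k+r}\*b)^T(\*C_\omega^{k+r}\*b)/\varepsilon^2-\*v_r^T\*v_r$ is negligible on that disc, and Cauchy's estimate gives the second claim.

The third claim is trivial for $j=0$.
For $1\le j\le k-m$, consider the row of $\*N_\omega^j$ belonging to the $j$th vertex of the tail.
Its root entry is $\omega^j\ge1$ and its norm is at most $\Lambda^m$, so the corresponding coordinate of $\*C_\omega^j\*b$ exceeds $\frac12>\varepsilon$.
For $k-m<j<k$, the two outputs with $j_0=j$ give a subvector of $\*C_\omega^j\*b/\varepsilon$ whose norm is negligibly close to $2/\omega>1$.
\end{proof}

\subsection{Bounding the surrogate}

Given $\eta\in(0,\frac12]$, let $a_\circ=(2^\eta\varepsilon)^{1/k}$ and define $\tau$ by $\tau+(1-\tau)(\omega_\circ-1)=a_\circ$.
Since $m=\lfloor K/12\rfloor$ is large and $k\in[6m,8m]$, we have $a_\circ\in[0.24,0.36]$ and $\tau\in[0.2,0.36]$.
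In particular $\tau\ge e^{-2}$.

On $[1,\omega_\circ)$ the spectral radius $\rho=\rho(\*C_\omega)$ satisfies $(\rho+\zeta)^2=\rho\omega^2\beta^2$ and $\zeta<\rho\le4\zeta_0$, by \eqref{eq:young}.
Differentiating gives $\rho'=-\frac{2\rho(1-\rho)}{\omega(\rho-\zeta)}\le-1$.
So throughout $\Omega$ we have $\rho\ge\omega_\circ-1+|\omega-\omega_\circ|$.
As $|\omega-\omega_\circ|\ge|x|$ and $1-\tau\ge a_\circ$, it follows that $a(\omega)\ge a_\circ(1+|x|)\ge a_\circ e^{|x|/2}$, and therefore
\begin{equation}\label{eq:allowance}
a(\omega)^{k+r}\ge2^\eta\varepsilon\,5^{-r}e^{m|x|}\qquad\text{for all }r\ge0.
\end{equation}
Below we use \eqref{eq:allowance} to verify Assumption~\ref{asu} with this $\tau$.
Both $\alpha$ and $U$ increase with $\tau$, so the smallest admissible $\tau$ then gives
\begin{equation}\label{eq:tight}
\alpha\le0.36+4\zeta_0\le\tfrac12\qquad\text{and}\qquad U(\omega_\circ)\le1+k+\frac{\eta\log2}{\log(1/a_\circ)}\le k+1+\eta.
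\end{equation}

\subsection{Flat instances}

Let $y=\kappa mx$ and $\sinc y=\int_0^1\cos(vy)\,dv=\frac{\sin y}y$.
In this subsection primes denote derivatives in $y$.
We use the following elementary facts: $|\sinc'|\le\frac12$ everywhere, $-\sinc''\ge\frac{\cos1}3>\frac16$ on $[-1,1]$, $\sinc\ge0.95$ on $[-\frac12,\frac12]$, and $\sinc\le0.85$ outside $(-1,1)$.
For $(\mu,\sigma)\in[\frac32,3]\times[-\frac12,\frac12]$, apply Lemma~\ref{lem:program} with
\[
\psi_0=\mu-\sinc(y-\sigma)\qquad\text{and}\qquad\psi_i=0\ \text{ for }i>0.
\]
By the last claim of Lemma~\ref{lem:waves}, the terms $i<0$ in $F_0$ sum to an analytic function that is $\BigO(\theta^2)$ on $|\zeta|\le\theta$.
Its first two $y$-derivatives on $[1,1+\zeta_0]$ tend to zero as $m\to\infty$, as do those of $\omega^{-2}$.
Hence, for every unit $\*b$ with $\*b-\*e$ negligible, the function $h_{\*b}(y)=\|\*C_\omega^k\*b\|^2/\varepsilon^2$ satisfies
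\begin{equation}\label{eq:C2}
\big|(h_{\*b}-\psi_0^2)^{(l)}\big|\le\tfrac1{100}\quad\text{for }l=0,1,2,\qquad\text{and so}\qquad|h_{\*b}'|\le5.
\end{equation}

At each $\omega$ we can write $\*M:=\*C_\omega^k/\varepsilon=\*v_0\*e^T+\*E$, with $\|\*v_0\|^2\ge\frac15$ and $\*E$ negligible.
The top singular value of $\*M$ is therefore simple.
Projecting the equation $\*M^T\*M\*b=\|\*M\|^2\*b$ orthogonally to $\*e$ shows that the top right singular vector has a component of norm at most $\|\*E\|/\|\*M\|$ orthogonal to $\*e$.
With its sign chosen so that $\*e^T\*b>0$, it is negligibly close to $\*e$.

Let $\*b=\*b(\mu,\sigma)$ be this singular vector at $\omega=\omega_\circ$, which corresponds to $y=0$.
It depends continuously on $(\mu,\sigma)$.
By \eqref{eq:C2}, $h_{\*b}(0)-4^\eta$ is negative when $\mu=\frac32$ and positive when $\mu=3$.
Also, $h_{\*b}'(0)$ is positive when $\sigma=-\frac12$ and negative when $\sigma=\frac12$, because $(\psi_0^2)'(0)$ has these signs and magnitude at least $\frac1{12}$.
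The Poincar\'e--Miranda theorem \citep{kulpa1997} states that two continuous functions on a rectangle, the first with opposite signs on one pair of opposite sides and the second on the other pair, have a common zero.
Fix such a zero $(\mu,\sigma)$.
Then
\[
\|\*C_{\omega_\circ}^k\|^2/\varepsilon^2=h_{\*b}(0)=4^\eta\qquad\text{and}\qquad h_{\*b}'(0)=0.
\]

Where $|y-\sigma|\le1$ we have $(\psi_0^2)''\ge2\psi_0\psi_0''\ge\frac16$, so $h_{\*b}$ is convex there and is minimized at zero.
Elsewhere $\psi_0(y)^2-\psi_0(0)^2\ge(\mu-0.85)^2-(\mu-0.95)^2\ge0.12$.
Hence $h_{\*b}\ge4^\eta>1$ throughout $\Omega$.
On the other hand, \eqref{eq:decay} gives $F_1\le16\sum_{r\ge1}(10\theta)^{2r}\le\frac14$.
By Lemma~\ref{lem:program} we conclude that $\SOR\equiv k+1$ and that the index in Assumption~\ref{asu} is always $k$.

Finally, fix $\omega\in\Omega$ and let $\tilde{\*b}$ be the top right singular vector of $\*C_\omega^k$.
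Applying \eqref{eq:C2} to $\tilde{\*b}$ gives
\[
\|\*C_\omega^k\|^2/\varepsilon^2=h_{\tilde{\*b}}(y)\le h_{\tilde{\*b}}(0)+5|y|\le4^\eta+5\kappa m|x|\le4^\eta e^{2m|x|}.
\]
By \eqref{eq:allowance} this verifies Assumption~\ref{asu}, and \eqref{eq:tight} completes the first part of Lemma~\ref{lem:hard}.

\subsection{Notched instances}

Let $\varphi(x)=1-\sinc^2(\kappa mx/H)$ and
\[
\Psi=\sum_{l=H}^{2H-1}\binom{2H-1}l\varphi^l(1-\varphi)^{2H-1-l}.
\]
For real $x$ this is the probability that a majority of $2H-1$ coins with bias $\varphi(x)$ land heads.
So $0\le\Psi\le1$, and $\Psi\ge\frac12$ when $|x|\ge WH/m$, where $W=2/\kappa$.

Bernstein's inequality states that an entire function of exponential type $v$ that is bounded by one on $\R$ has $l$th derivative bounded by $v^l$ on $\R$ \citep[Chapter~11]{boas1954}.
As $\Psi$ has type at most $4\kappa m$, we get $|\Psi^{(l)}|\le(4\kappa m)^l$ on $\R$.
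Also, $\Psi$ vanishes to order $2H$ at zero, so for $l\le2H$ Taylor's theorem gives $|\Psi^{(l)}(x)|\le(4\kappa m)^{2H}|x|^{2H-l}/(2H-l)!$.
Together these bounds yield
\begin{equation}\label{eq:notch}
[\Psi](x)\le\min\big\{1,(4\kappa)^{2H}e^{m|x|}\big\}.
\end{equation}

Draw $\mu$ uniformly from $[3,4]$.
Take $\*b=\*e$ and $\eta=\frac12$, and apply Lemma~\ref{lem:program} with
\[
\psi_0\equiv1.2,\qquad\psi_i=\mu\Psi\ \text{ for }1\le i\le H,\qquad\psi_i=0\ \text{ for }i>H.
\]
By \eqref{eq:decay} we have $F_0\ge1.4$ and $F_{H+1}\le\frac14$ on $\Omega$.
If $|x|\ge WH/m$, then also $F_r\ge(\mu\Psi/\omega)^2\ge2$ for $1\le r\le H$.
Thus $k+1\le\SOR\le k+1+H$, with equality on the right outside the window, and the index in Assumption~\ref{asu} lies in $[k,k+H]$.

For $0\le r\le H$ write $F_r=F_r^-+\mu^2F_r^+$, separating the terms $i\le0$ from the terms $i>0$.
By \eqref{eq:decay} and \eqref{eq:notch}, taking first $\theta$ and then $\kappa$ small,
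\[
F_r^-\le1.5\,(10\theta)^{2r}\le1.5\cdot25^{-r},\qquad\mu^2F_r^+\le16H\theta^{-2H}(4\kappa)^{4H}e^{2m|x|}\le\tfrac14\,25^{-H}e^{2m|x|}.
\]
Hence $\|\*C_\omega^{k+r}\|/\varepsilon\le\sqrt{F_r}+10^{-m}\le\sqrt2\cdot5^{-r}e^{m|x|}$.
By \eqref{eq:allowance} this verifies Assumption~\ref{asu}, and \eqref{eq:tight} gives $\alpha\le\frac12$ and $U(\omega_\circ)\le k+\frac32$.

Lastly, fix $\omega$, let $r_\circ=\min\{r\ge1:F_r(\omega)\le1\}$, and let $\pi_\omega$ be the law of $H+1-r_\circ$.
This law does not depend on $k$.
We have $\SOR(\omega)=k+r_\circ$ unless $|F_r-1|\le10^{-m}$ for some $1\le r\le H$.
Since $F_r^-\le\frac14$ for $r\ge1$, that event is possible only if $F_r^+\ge\frac1{32}$.
In that case $\partial_\mu F_r\ge\frac3{16}$, so the event has probability at most $11\cdot10^{-m}$.
A union bound over $r$ gives at most $11m\cdot10^{-m}\le1/m$, which completes the proof of Lemma~\ref{lem:hard}.\qed

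\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The distributions.}
Take $\zeta_0$, $W$, and $m$ from Lemma~\ref{lem:hard}, and set
\[
d=\Big\lfloor\frac{d_\ast}{52W}\Big\rfloor,\qquad H=\Big\lfloor\frac{KS}{d_\ast}\Big\rfloor\ge1,\qquad\Delta=\frac m{800H}\sqrt{\frac dT},\qquad\eta=\frac1{2T}.
\]
For $d_0$ large we have $K\ge K_0$, $m\ge K/13$, $d\ge8$, and $H\le m/4$.
From $d_\ast^3\le S^2T$ we get $m\sqrt{d/T}\le KS/d_\ast\le2H$, so $\Delta\le\frac12$.
Moreover $2dWH/m\le S/2\le\log\omega_{\max}$.
So for $i=1,\dots,d$ the points $\omega^{(i)}=\exp((2i-1)WH/m)$ have disjoint windows $I_i=\{\omega:|\log(\omega/\omega^{(i)})|<WH/m\}$ inside $\Omega$.

For integers $j\in(7m,8m]$ let $\lambda_j=\min\{j-7m,8m+1-j\}$ and $p(j)=(\lambda_j+H)^2/Z$, where $Z\ge m^3/12$ makes $p$ a probability distribution.
Let $\tilde p(j)=p(j)$ for $j\in(7m+H,8m]$ and $\tilde p(j)=0$ otherwise.
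By symmetry its total mass $Q$ is at least $\frac12$.

Under the distribution $\mathbb P_i$ the instances are independent, all have $\omega_\circ=\omega^{(i)}$, and each is generated as follows.
Draw $J\sim p$.
If $J>7m+H$, then with probability $\Delta$ use a notched instance with $k=J-H$.
In all other cases use a flat instance with $k=J$.
We pad all instances to a common dimension with an identity block on which $\*b$ is zero.
On that block $\*C_\omega=(1-\omega)\*I$ has norm at most $a(\omega)$, so neither $\SOR$ nor $U$ changes.

\paragraph{Information in one round.}
If $\omega\notin I_i$ then $\SOR(\omega)-1=J$, which has law $p$.
If $\omega\in I_i$, the law $P$ of $\SOR(\omega)-1$ is supported on $(7m,8m]$ and satisfies $P\ge(1-\Delta)p\ge p/2$.
By Lemma~\ref{lem:hard},
\[
\frac{|P(j)-p(j)|}\Delta\le\sum_{l=0}^H\pi_\omega(l)\,|\tilde p(j+l)-\tilde p(j)|+\frac1m\sum_{l=0}^H\tilde p(j+l).
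\]
If $j$ and $j+l$ both lie in $(7m+H,8m]$, then $|\tilde p(j+l)-\tilde p(j)|\le H(2\lambda_j+3H)/Z$.
Otherwise $\lambda_j\le H$, and both values lie in $[0,9H^2/Z]$.
So the first sum is at most $9H(\lambda_j+H)/Z$.
Since $\tilde p(j+l)\le4p(j)$ and $\lambda_j+H\le m$, the second term is at most $8H(\lambda_j+H)/Z$.
Therefore
\begin{equation}\label{eq:kl}
\KL(p\|P)\le\sum_j\frac{(p(j)-P(j))^2}{P(j)}\le\frac{2\cdot17^2\Delta^2H^2m}Z\le10^4\Big(\frac{\Delta H}m\Big)^2.
\end{equation}

\paragraph{The regret.}
Let $N_i$ be the number of rounds with $\omega_t\in I_i$.
Let $\mathbb P_0$ be the law of the interaction in which the learner is simply shown independent copies of $J+1$.
By the chain rule and \eqref{eq:kl}, the laws of the actions and observations satisfy $\KL(\mathbb P_0\|\mathbb P_i)\le10^4(\Delta H/m)^2\,\E_0N_i$.
Pinsker's inequality, Jensen's inequality, and $\sum_iN_i\le T$ then give
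\[
\frac1d\sum_{i=1}^d\E_iN_i\le\frac Td+100\,T\,\frac{\Delta H}m\sqrt{\frac Td}\le\frac T4.
\]
Fix $i$ with $\E_iN_i\le T/4$.
The $t$th instance is independent of $\omega_t$ and is notched with probability $\Delta Q$, so
\[
\E_i\sum_{t=1}^T\SOR_t(\omega_t)\ge T(\E J+1)-\Delta QH\,\E_iN_i.
\]
On the other hand, $U_t(\omega^{(i)})$ is at most $J+1+\eta$ for a flat instance, and at most $J-H+\frac32\le J+1-\frac H2$ for a notched one.
The sum of these upper bounds has mean at most $T(\E J+1)+\frac12-\Delta QHT/2$.
Subtracting, some fixed sequence of instances has
\[
R_T\ge\frac{\Delta QHT}4-\frac12\ge\frac{m\sqrt{dT}}{6400}-\frac12\ge cK\sqrt{d_\ast T}.\tag*{\qed}
\]

\end{document}
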